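\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\iid}{\mathrm{iid}}

\title{\bf An interference channel whose capacity is not achieved by\\
block-memoryless random codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limits of fixed-composition and superposition random codes on interference channels are known. We prove a converse for a much larger class. The code book of one designated user is drawn in i.i.d.\ blocks of $k$ columns, possibly with time-sharing. Its codewords may depend on one another in any way, so linear and other algebraic ensembles of this form are included. The other code book and both decoders are arbitrary.

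We give one deterministic two-user channel, with sum capacity $12+\log_2 6$, on which for every $k$ these codes lose at least $c/k^5$ bits per channel use, where $c>0$ is an absolute constant. The reason is geometric. In every code that approaches the sum capacity of this channel, almost every input letter of the designated user must nearly repeat a bit of another letter, and the repetitions must form long cycles. On a second family of channels, codes with i.i.d.\ columns lose a fixed fraction of the sum capacity and an unbounded number of bits. It follows that the fountain capacity of a memoryless interference channel can be smaller than its Shannon capacity by an arbitrarily large amount.
\end{abstract}

\section{Introduction}

A two-user discrete memoryless interference channel has inputs $x\in\mathcal X$, $y\in\mathcal Y$ and outputs $z\in\mathcal Z$, $\tilde z\in\tilde{\mathcal Z}$, all from finite sets. Encoders $X$ and $Y$ hold independent uniform messages. Decoder $X$ observes $z^n$, decoder $Y$ observes $\tilde z^n$, and each wants only the message of its own encoder.

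Chang~\cite{Chang} found the rates that optimal decoders achieve when all codewords are drawn independently from fixed type classes. These rates lie in the Han--Kobayashi region~\cite{HK}, which he took as evidence that averaging over random codes would not give new regions. He pointed out that his converse does not apply to an individual code book. He asked for the geometry of good code books, and for outer bounds on whole categories of coding schemes.

Later converses cover Gaussian point-to-point codes~\cite{BET} and random superposition codes~\cite{BEK}. Nair, Xia and Yazdanpanah~\cite{NXY} showed that the Han--Kobayashi region can be smaller than the capacity region. Their example repeats a symbol in two channel uses, and they suggested inputs with memory as the way forward.

These results leave two escapes for random coding. One is to make the codewords dependent, as in random linear and lattice codes, which are known to beat independent codewords in many networks~\cite{KM,NG}. The other is to draw $k$ letters at a time, which approaches capacity as $k\to\infty$~\cite{Ahlswede}. Interference capacities were recently shown to be uncomputable in general; see~\cite{Wydaeghe} and the work reviewed there. That rules out computable formulas, such as the $k$-letter Han--Kobayashi bound for a fixed $k$. It does not rule out ensembles with unrestricted dependence, since these have no finite parametrization. The closest result that we know is due to Shirani and Pradhan~\cite{SP}. They show that a class of single-letter ensembles is suboptimal for sending \emph{correlated sources}, because such ensembles lose the correlation between the sources.

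In this paper we close both escapes on one explicit channel with independent messages. There are three results.
\begin{itemize}
\item For every $k$, drawing the code book of user $X$ in i.i.d.\ blocks of $k$ columns costs a positive rate, whatever the law of a block. The loss of the best such ensemble is between $c/k^5$ and $1/k$ (Theorem~\ref{thm.main}).
\item Every individual code near the sum capacity of this channel has a rigid structure. After one fixed permutation of the time indices and fixed bit flips, one binary component of the codeword of $X$ is nearly a copy of another (Theorem~\ref{thm.geometry}).
\item On a second family of channels, the loss of ensembles with i.i.d.\ columns grows in proportion to the sum capacity (Theorem~\ref{thm.large}). The same holds for rateless codes.
\end{itemize}

The paper is organized as follows. Section~\ref{sec.setup} defines the ensembles and the channel and states the main results. They are proved in Section~\ref{sec.proof}. Section~\ref{sec.gap} discusses the size of the loss and rateless codes, and Section~\ref{sec.future} lists what remains open. Two proofs are deferred to the appendix. Logarithms are to base $2$ unless stated otherwise, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$.

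\section{Block-memoryless random codes and their capacity}\label{sec.setup}

\subsection{Block-memoryless random codes}

We view a code book as a matrix whose rows are the codewords. Column $i$ lists the $i$th symbols of all the codewords. A \emph{randomized code} is a random pair of code books of fixed sizes $M_x,M_y$ and length $n$. Both decoders know the pair. The error probability is averaged over code books, messages and channel noise.

\begin{definition}[$k$-memoryless codes]\label{def.code}
A randomized code is \emph{$k$-memoryless} if $[n]$ can be partitioned into blocks of at most $k$ indices such that
\begin{itemize}
\item the restrictions of the code book of $X$ to the blocks are mutually independent, and
\item each law that occurs among these restrictions is the law of at least three of them.
\end{itemize}
The code book of $Y$ is unrestricted and may depend on that of $X$.
\end{definition}

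The main case is that of i.i.d.\ blocks. The second condition also admits time-sharing between different laws. Some condition of this kind is necessary, because the columns of any deterministic code book are independent.

Nothing is assumed about the joint law of the entries within a block. The definition therefore covers i.i.d.\ codewords, Han--Kobayashi superposition codes, and coset codes with i.i.d.\ generator matrices and dithers followed by any symbol map. It covers the evaluation of any family of functions, such as polynomials or functions on a curve, at i.i.d.\ points. It also covers the $k$-letter versions of all these. The two users may share generator matrices or evaluation points.

\begin{definition}[Ensemble capacities]
For a channel $W$, let $C_k(W)$ be the supremum of $\limsup \frac1n\log M_xM_y$ over sequences of $k$-memoryless codes with $n\to\infty$ and vanishing error probability. Define $C_{\iid}(W)\le C_1(W)$ in the same way, for codes in which the code book of $X$ has i.i.d.\ columns. Let $C(W)$ be the ordinary sum capacity.
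\end{definition}

\noindent\emph{Remark 1.} Codes with i.i.d.\ columns achieve the capacity region of every deterministic interference channel that is linear over a finite field $\mathbb F$, with any number of users. Take any code of length $n$, linear or not. Draw i.i.d.\ uniform vectors $g_1,\dots,g_{n+\ell}\in\mathbb F^n$, and let each user send $\sum_t g_{it}x_t$ at time $i$, where $x^n$ is its original codeword. With probability at least $1-|\mathbb F|^{-\ell}$ the vectors span $\mathbb F^n$, and each decoder recovers its original output. So a deterministic counterexample has to be nonlinear.

\subsection{The channel}

Let
\[
\mathcal V=\{(v_0,\dots,v_4)\in\mathbb Z_4^5:\ v_0+\dots+v_4=0\}.
\]
Any four symbols of $v\in\mathcal V$ can be chosen freely and determine the fifth, so $\log|\mathcal V|=8$. A \emph{selector} is a pair $a=(u,s)\in\{0,1\}\times\{2,3,4\}$. It selects the two symbols $v[a]=(v_u,v_s)\in\mathbb Z_4^2$.

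User $X$ sends $x=(a,a',w)$, where $a=(u,s)$ and $a'=(u',s')$ are selectors and $w\in\mathbb Z_4^2$. User $Y$ sends $y=(v,v')\in\mathcal V^2$. The channel $W_*$ has outputs
\begin{equation}\label{eq.channel}
z=\big(s,\ \ u\oplus u',\ \ w+v[a],\ \ v'[a']\big),\qquad \tilde z=v .
\end{equation}
The data $w$ is masked by interference that depends on both inputs. The last component of $z$ is a pilot, which can show decoder $X$ the interference from this or another time. The use of repetition to cancel interference is familiar from blind interference alignment~\cite{Jafar}. Our task is to show that here nothing can replace it.

\subsection{Capacity of the channel and of the ensembles}

For independent inputs $X^n,Y^n$ put
\[
\mathcal I=I(X^n;Z^n)+I(Y^n;\tilde Z^n).
\]
For a pair of code books, $\mathcal I$ is computed with uniform messages.

\begin{theorem}\label{thm.main}
The sum capacity of $W_*$ is $C_*=12+\log6$. There is an absolute constant $c>0$ such that for every $k\ge1$,
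\[
C_*-\frac1k\ \le\ C_k(W_*)\ \le\ C_*-\frac{c}{k^5}.
\]
Moreover, every $k$-memoryless code of length $n$ satisfies $\E\,\mathcal I\le n(C_*-c/k^5)$.
\end{theorem}

The upper bound comes from the next theorem, which involves no ensemble.

\begin{theorem}[Geometry of good codes]\label{thm.geometry}
There is an absolute constant $K$ with the following property. Let $X^n,Y^n$ be independent inputs to $W_*$ with $\mathcal I\ge n(C_*-\epsilon)$, where $\epsilon>0$, and put $\theta=K\epsilon^{1/5}$. Then there are a permutation $\pi$ of $[n]$ and bits $b_1,\dots,b_n$ such that
\begin{enumerate}
\item[(a)] $H(U'^n)\ge(1-\theta)n$;
\item[(b)] $\sum_{i=1}^n\Pr\big(U_i\ne U'_{\pi(i)}\oplus b_i\big)\le\theta n$;
\item[(c)] $\pi$ has at most $\theta n$ cycles, fixed points included.
\end{enumerate}
\end{theorem}

For $\theta\le1/2$, the three statements give
\[
\sum_{i:\,\pi(i)\ne i}I(X_i;X_{\pi(i)})\ge n\big(1-2\theta-h(\theta)\big).
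\]
Hence codes in which $I(X_i;X_j)\le1/2$ for all $i\ne j$ stay a fixed distance below $C_*$, however they are constructed. This includes every code whose symbols are pairwise independent.

\subsection{Fixed-composition codes and noisy channels}

We use the following form of Fano's inequality. If two random words $F,G\in\mathcal A^N$ differ in at most $\tau N$ places on average, with $\tau\le1/2$, then
\begin{equation}\label{eq.fano}
H(F|G)\le N\big(h(\tau)+\tau\log|\mathcal A|\big).
\end{equation}
Their entropies, conditioned on any third variable, then differ by at most the same amount.

A uniform word from a type class can be coupled with an i.i.d.\ word so that they differ in $O(\sqrt n)$ places on average. To do so, draw the i.i.d.\ word and correct its type at randomly chosen places. By~\eqref{eq.fano}, applying this to every codeword changes $\E\,\mathcal I$ by $o(n)$. So the bound $C_*-c$ also holds for the fixed-composition and ``uniform'' time-sharing codes of~\cite{Chang}.

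Next, let $W$ have the same alphabets as $W_*$ and be within total variation $\tau$ of it for each input pair. By~\eqref{eq.fano}, $\mathcal I/n$ changes by $O(h(\tau))$, uniformly over $n$ and the inputs. The sum capacity is the supremum of $\mathcal I/n$~\cite{Ahlswede}. For each $k$, therefore, $C_k(W)<C(W)$ throughout a neighborhood of $W_*$. The effect does not depend on the absence of noise.

\section{Proof of Theorems~\ref{thm.main} and~\ref{thm.geometry}}\label{sec.proof}

\subsection{Achievability}

Read time indices modulo $n$. User $Y$ chooses its $n$ letters $v_i\in\mathcal V$ freely and sets $v'_i=v_{i-1}$. User $X$ chooses all $a_i$ and $w_i$ freely, except that $u_n=0$, and sets $a'_i=a_{i-1}$.

Decoder $Y$ sees its message directly. Decoder $X$ sees every $s_i$ and every $u_i\oplus u_{i-1}$, so it finds all the selectors. The pilot at time $i+1$ equals $v_i[a_i]$, so it also finds $w_i$. The code has no errors, and
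\[
\log M_xM_y=\big(n(\log6+4)-1\big)+8n=nC_*-1 .
\]
Thus $C(W_*)\ge C_*$.

Now take $n=k$ and use the codewords as super-letters. They turn $k$ channel uses into two noiseless links, on which i.i.d.\ uniform code books achieve capacity. Hence $C_k(W_*)\ge C_*-1/k$.

\subsection{Converse}

We first show that in a good code the selector words $a^n$ and $a'^n$ have nearly the same pairwise Hamming distances. We then show that such a near-isometry is close to a permutation of coordinates, in the spirit of the MacWilliams extension theorem~\cite{MacWilliams}. Finally, independent blocks cannot be matched as exactly as a permutation requires.

We omit the superscript $n$ from now on, and subscripts $i,j$ denote time. For an input word $x$ write $T_x=(V_i[a_i])_{i\le n}$ and $T'_x=(V'_i[a'_i])_{i\le n}$. These are functions of $Y$. Put $T=T_X$ and $T'=T'_X$. A selector word has $2n$ \emph{coordinates}, $n$ binary and $n$ ternary, and $d$ denotes Hamming distance on these coordinates.

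\subsubsection{The sum capacity}

Given $X$, the output $Z$ is equivalent to $(T,T')$. Also $I(Y;\tilde Z)=H(V)=H(T|X)+H(V|T,X)$. Therefore
\begin{equation}\label{eq.sum}
\mathcal I=H(Z)-H(T'|T,X)+H(V|T,X).
\end{equation}
Define
\[
e(x)=H(T'_x|T_x)+\big(4n-H(V|T_x)\big).
\]
Both terms are nonnegative. Since $\log|\mathcal Z|=8+\log6$, equation~\eqref{eq.sum} becomes
\begin{equation}\label{eq.deficit}
nC_*-\mathcal I=\big(n\log|\mathcal Z|-H(Z)\big)+\E\,e(X)\ \ge 0 .
\end{equation}
With Fano's inequality this proves $C(W_*)=C_*$.

Assume now that $\mathcal I\ge n(C_*-\epsilon)$. Then $\E\,e(X)\le n\epsilon$, and every collection of components of $Z$ has entropy within $n\epsilon$ of its maximum. We may assume that $\epsilon$ is below a small absolute constant, because Theorem~\ref{thm.geometry} is trivial when $\theta\ge1$. All implied constants in this section are absolute. Put
\[
\eta=\sqrt\epsilon\,\log(1/\epsilon),\qquad \delta=\sqrt\eta .
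\]

\subsubsection{The hidden inputs have almost full entropy}

The first lemma says that a variable determined by each of two views of $V$ is nearly determined by their common part.

\begin{lemma}\label{lem.common}
Let $D,B_1,B_2$ be functions of $V$. Suppose that $B_2$ takes at most $2^{\ell_1}$ values, and that at most $2^{\ell_2}$ values of $V$ are compatible with any value of $(D,B_1,B_2)$. Then for every random variable $F$,
\[
H(F|D)\le H(F|D,B_1)+H(F|D,B_2)+\ell_1+\ell_2-H(V|D,B_1).
\]
\end{lemma}

\begin{proof}
We have $H(F|D)=H(F|D,B_1)+I(F;B_1|D)$ and $I(F;B_1|D)\le I(B_2;B_1|D)+H(F|D,B_2)$. Further, $I(B_2;B_1|D)\le \ell_1-H(B_2|D,B_1)$ and $H(B_2|D,B_1)\ge H(V|D,B_1)-\ell_2$.
\end{proof}

\begin{lemma}\label{lem.full}
Each of $\,n\log6-H(A')$, $\,H(T|T',X)$, $\,8n-H(V)$ and $\,8n-H(V')$ is $O(\eta n)$.
\end{lemma}

\begin{proof}
Let $\gamma=4n-H(T'|X)\ge0$ and $t=\lceil\epsilon^{-1/2}\rceil$. We bound $\gamma$ from below and from above.

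Fix input words $x^1,\dots,x^t$ with the same pilot selector word $a'$. They have a common pilot $F=T'_{x^1}$. Let $I_r\subset[n]\times\{0,\dots,4\}$ be the $2n$ positions of $V$ selected by $x^r$, so that $T_{x^r}=V_{I_r}$. Put $K_r=I_1\cap\dots\cap I_r$.

For $r\ge2$, apply Lemma~\ref{lem.common} with $D=V_{K_r}$, $B_1=V_{I_r}$ and $B_2=V_{K_{r-1}\setminus I_r}$. The set $K_{r-1}\cup I_r$ has at most four positions at each time. So we can take $\ell_1=2|K_{r-1}\setminus I_r|$ and $\ell_2=8n-2|K_{r-1}\cup I_r|$, whose sum is $4n$. This gives
\[
H(F|V_{K_r})\le H(F|V_{K_{r-1}})+e(x^r).
\]
Since $H(F|V_{K_1})\le e(x^1)$, we obtain $H(F)\le2|K_t|+\sum_r e(x^r)$.

Now draw $x^1,\dots,x^t$ as conditionally i.i.d.\ copies of $X$ given $A'$. For a coordinate $\nu$ of $A$, let $p_\nu$ be its conditional law given $A'$. The size of $K_t$ is the number of coordinates at which all $t$ copies agree. Hence
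\begin{equation}\label{eq.lower}
\gamma\ge2\beta-tn\epsilon,\qquad\text{where}\quad
\beta=2n-\E|K_t|=\sum_\nu\E\Big[1-\sum_\xi p_\nu(\xi)^t\Big].
\end{equation}

For the upper bound, $(S,U\oplus U',T')$ is part of $Z$, and $H(T'|A,A')=H(T'|X)$. Thus
\[
n(\log6+4-\epsilon)\le H(S,U\oplus U',T')\le H(A')+H(A|A')+4n-\gamma ,
\]
or equivalently
\begin{equation}\label{eq.upper}
\gamma+\big(n\log6-H(A')\big)\le H(A|A')+n\epsilon .
\end{equation}
Every law $p$ on at most three points satisfies
\[
H(p)\le1.7\Big(1-\sum_\xi p(\xi)^t\Big)+O\Big(\frac{\log t}{t}\Big).
\]
To see this, let $\mu=1-\max p$. If $\mu\ge3/(t-1)$, then $\sum_\xi p(\xi)^t\le(1-\mu)^{t-1}<0.05$, and $1.7\cdot0.95>\log3$. Otherwise $H(p)\le h(\mu)+\mu=O(\log t/t)$.

It follows that $H(A|A')\le1.7\beta+O(\eta n)$. Comparing~\eqref{eq.lower} with~\eqref{eq.upper} gives $\beta=O(\eta n)$. Then~\eqref{eq.upper} shows that $\gamma$ and $n\log6-H(A')$ are $O(\eta n)$. Next,
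\[
H(T|T',X)+\big(4n-H(T|X)\big)=H(T'|T,X)+\gamma=O(\eta n).
\]
Both terms on the left are nonnegative. As $H(V)=H(T|X)+H(V|T,X)$, we also get $8n-H(V)=O(\eta n)$.

It remains to treat $V'$. Since $\sum_i(\log3-H(S_i))\le n\epsilon$, all but $O(\epsilon n)$ indices $i$ have $\Pr(S_i=s)\ge1/4$ for each $s$. Three selectors with $s=2,3,4$ cover at least four positions, and so they determine $V_i$. For each such $i$, the independence of $X$ and $Y$ gives
\[
H(T_i|V^{i-1},V',X)\ge\frac14\sum_{s}\min_u H\big(V_i[(u,s)]\,\big|\,V^{i-1},V'\big)\ge\frac14H(V_i|V^{i-1},V').
\]
The left sides sum to at most $H(T|T',X)$. Therefore $H(V|V')=O(\eta n)$, and $H(V')\ge H(V)-H(V|V')\ge8n-O(\eta n)$.
\end{proof}

\subsubsection{The two selector words are nearly isometric}

\begin{lemma}\label{lem.iso}
For every coupling $(X,\bar X)$ of two copies of the input of user $X$,
\[
\E\,\big|d(A,\bar A)-d(A',\bar A')\big|=O(\eta n).
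\]
\end{lemma}

\begin{proof}
Fix $x$ and $\bar x$. Together they select $2n+d(a,\bar a)$ positions of $V$, at most four at each time. Hence
\[
0\le4n+2d(a,\bar a)-H(T_x,T_{\bar x})\le8n-H(V).
\]
The same holds with $a',\bar a',T',V'$ in place of $a,\bar a,T,V$. Moreover,
\[
\big|H(T_x,T_{\bar x})-H(T'_x,T'_{\bar x})\big|\le g(x)+g(\bar x),\qquad g(x)=H(T_x|T'_x)+H(T'_x|T_x).
\]
By Lemma~\ref{lem.full} and~\eqref{eq.deficit}, $\E\,g(X)=\E\,g(\bar X)=O(\eta n)$. Averaging, and using Lemma~\ref{lem.full} for $H(V)$ and $H(V')$, proves the claim.
\end{proof}

\subsubsection{From the isometry to a permutation}

We need a version of the theorem of Friedgut, Kalai and Naor~\cite{FKN} for product spaces. Such versions are known~\cite{JOW,RS}. The appendix has a short proof of the form used here, based on the idea in those papers of splitting the variables into two groups.

\begin{lemma}\label{lem.fkn}
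Let $\Omega_1,\dots,\Omega_N$ be independent, and let $F\in\{-1,1\}$ be jointly distributed with them. Put $\lambda_\nu=\Var\E[F|\Omega_\nu]$ and $\lambda=\sum_\nu\lambda_\nu$. Then $\lambda\le1$ and $\max_\nu\lambda_\nu\ge1-66(1-\lambda)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.geometry}]
Part (a) follows from Lemma~\ref{lem.full}, since $H(U')\ge H(A')-n\log3$.

We also need the entropy of $U$. Let $X,\bar X$ be conditionally i.i.d.\ given $A$. Lemma~\ref{lem.iso} gives $\E\,d(A',\bar A')=O(\eta n)$. By~\eqref{eq.fano}, $H(A'|A)=H(A'|A,\bar A')=O(\delta n)$. Hence $H(A)\ge n\log6-O(\delta n)$, and
\begin{equation}\label{eq.HU}
H(U)\ge n-O(\delta n).
\end{equation}

Marton's inequality~\cite{Marton} states that a law at divergence $\Delta$ bits from a product law on $N$ coordinates can be coupled with it at mean Hamming distance at most $\sqrt{N\Delta}$. By Lemma~\ref{lem.full}, we can therefore couple $X$ with a uniform selector word $\Omega$ so that
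\begin{equation}\label{eq.couple}
\E\,d(A',\Omega)=O(\delta n).
\end{equation}
For $\rho\in\{0,1/2\}$, obtain $\bar\Omega$ by independently keeping each coordinate of $\Omega$ with probability $\rho$ and redrawing it otherwise. Given $(\Omega,\bar\Omega)$, draw $X$ and $\bar X$ independently from the conditional laws that the coupling assigns to $\Omega$ and $\bar\Omega$. We have $\E\,d(\Omega,\bar\Omega)=(1-\rho)(n/2+2n/3)$. So~\eqref{eq.couple} and Lemma~\ref{lem.iso} give
\begin{equation}\label{eq.D}
D_\rho:=\E\,d(A,\bar A)=(1-\rho)\frac{7n}6+O(\delta n).
\end{equation}

Let $\nu$ be a coordinate of $A$ with $q_\nu\in\{2,3\}$ possible values. Expand each function $\Pr(A_\nu=\xi\,|\,\Omega)$ in the orthogonal decomposition of the product space~\cite[Ch.~8]{ODonnell}. Let $\omega_{\nu,m}$ be the sum over $\xi$ of the squared norms of the parts of degree $m$. Then
\[
\sum_m\omega_{\nu,m}\le1,\qquad \omega_{\nu,0}\ge\frac1{q_\nu},\qquad
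\Pr(A_\nu=\bar A_\nu)=\sum_m\rho^m\omega_{\nu,m}.
\]
Consequently
\[
2D_{1/2}-D_0\ge\frac12\sum_\nu(1-\omega_{\nu,0}-\omega_{\nu,1}),\qquad
\frac{7n}6-D_0=\sum_\nu\Big(\omega_{\nu,0}-\frac1{q_\nu}\Big).
\]
Both left sides are $O(\delta n)$ by~\eqref{eq.D}, and all summands on the right are nonnegative. Keeping the binary coordinates only, we find that $1/2-\omega_{\nu,1}$ sums to $O(\delta n)$ over them.

Let $\lambda^{(i)}$ be the quantity $\lambda$ of Lemma~\ref{lem.fkn} for $F=(-1)^{U_i}$. It equals $2\omega_{\nu,1}$, where $\nu$ is the coordinate of $U_i$. Therefore
\[
\sum_i(1-\lambda^{(i)})=O(\delta n).
\]
A function of a uniform ternary variable with values in $[-1,1]$ has variance at most $8/9$. So for all but $O(\delta n)$ indices $i$, the maximum in Lemma~\ref{lem.fkn} is attained at a binary coordinate of $\Omega$. Denote the binary coordinates by $B_1,\dots,B_n$. For these,
\[
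\Var\E[F|B_j]=\big(\E[F(-1)^{B_j}]\big)^2\le\big|\E[F(-1)^{B_j}]\big| .
\]
Hence there are a map $\phi:[n]\to[n]$ and bits $b_i$ with
\[
\sum_i\Pr(U_i\ne B_{\phi(i)}\oplus b_i)=O(\delta n).
\]
By~\eqref{eq.fano}, $H(U)\le|\phi([n])|+O(n\delta\log(1/\delta))$. In view of~\eqref{eq.HU}, we can turn $\phi$ into a permutation $\pi$ by changing $O(n\delta\log(1/\delta))$ of its values. As $\pi$ is one-to-one, \eqref{eq.couple} lets us replace $B$ by $U'$:
\begin{equation}\label{eq.match}
\sum_i\Pr(U_i\ne U'_{\pi(i)}\oplus b_i)=O\big(n\delta\log(1/\delta)\big).
\end{equation}

Finally, suppose that $\pi$ has $L$ cycles. The word $(U'_{\pi(i)}\oplus U'_i)_{i\le n}$ has even weight on each cycle, so its entropy is at most $n-L$. Since $U\oplus U'$ is part of $Z$, \eqref{eq.match} and~\eqref{eq.fano} give
\[
n-n\epsilon\le H(U\oplus U')\le n-L+O\big(n\delta\log^2(1/\delta)\big).
\]
Parts (b) and (c) follow, because $\delta\log^2(1/\delta)=O(\epsilon^{1/5})$.
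\end{proof}

\subsubsection{Independent blocks cannot be matched}

We now prove the upper bound in Theorem~\ref{thm.main}. Consider a $k$-memoryless code. For each pair of code books put $\epsilon=C_*-\mathcal I/n$. This is positive, since otherwise part (c) would hold for arbitrarily small $\theta$. Take $\theta$ and $\pi$ from Theorem~\ref{thm.geometry}.

Call $j$ a \emph{partner} of $i$ if $\Pr(U_i\ne U'_j)\notin(0.05,0.95)$, where the probability is over the message. This relation depends only on columns $i$ and $j$ of the code book of $X$. Let $N_0$ be the number of indices that do not have exactly one partner. Let $N_1$ be the number that have exactly one partner, lying outside their own block.

We first bound these counts for a fixed pair of code books. By (b), $\pi(i)$ is a partner of $i$ for all but $20\theta n$ indices. Join distinct $j,j'$ by an edge if $\Pr(U'_j\ne U'_{j'})\notin(0.1,0.9)$. Two partners of the same index are always joined. If $N$ vertices are not isolated, a spanning forest has at least $N/2$ edges. The chain rule then gives
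\[
H(U')\le n-\frac N2\big(1-h(0.1)\big)\le n-\frac N4 ,
\]
so $N\le4\theta n$ by (a). Thus $\pi(i)$ is the only partner of $i$ for all but $24\theta n$ indices.

There are at least $n/k$ blocks. By (c), at most $\theta n$ of them are invariant under $\pi$. Each of the others contains an index that $\pi$ sends out of the block. Therefore
\begin{equation}\label{eq.counts}
N_0\le24\theta n,\qquad N_1\ge\frac nk-25\theta n .
\end{equation}

Now we use the randomness of the code book. Fix $i$, and condition on a value of its block in which $i$ has no partner. The numbers of partners of $i$ in the other blocks are independent. Group those blocks by their law. By Definition~\ref{def.code}, each group has $m\ge2$ members. The probability $p_G$ that group $G$ contains exactly one partner satisfies
\[
p_G\le\max_{0\le p\le1}mp(1-p)^{m-1}=(1-1/m)^{m-1}\le\tfrac12 .
\]
If $i$ has exactly one partner in all, then the number of groups with exactly one partner is odd. This has probability $\frac12\big(1-\prod_G(1-2p_G)\big)\le\frac12$. So $i$ is at least as likely to be counted in $N_0$ as in $N_1$, and $\E N_1\le\E N_0$.

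By~\eqref{eq.counts} and Jensen's inequality,
\[
\frac1k\le49\,\E\,\theta\le49K(\E\,\epsilon)^{1/5}.
\]
Hence $\E\,\mathcal I\le n(C_*-c/k^5)$ with $c=(49K)^{-5}$. Fano's inequality, averaged over the code books, gives the bound on $C_k(W_*)$. This completes the proof of Theorem~\ref{thm.main}.\qed

\section{Discussions on the size of the loss}\label{sec.gap}

\subsection{An unbounded loss for i.i.d.\ columns}

The constant $c$ obtained above is very small. One might still hope that codes with i.i.d.\ columns always come within a fixed number of bits of the sum capacity. They do not.

For a prime power $q$, let $v=(v_0,v_1)\in\mathbb F_q^7\times\mathbb F_q^7$, and write $v(u)=v_0+uv_1$ for $u\in\mathbb F_q$. User $Y$ sends two such pairs $(v,v')$. User $X$ sends a mode $m\in\{\mathsf{data},\mathsf{pilot}\}$, a selector $u\in\mathbb F_q$ and a vector $w\in\mathbb F_q^7$. The channel $W_q$ has outputs
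\[
z=\begin{cases}(m,\ u,\ w+v(u)),&m=\mathsf{data},\\ (m,\ v'(u)),&m=\mathsf{pilot},\end{cases}
\qquad\qquad\tilde z=v .
\]

\begin{theorem}\label{thm.large}
There is an absolute constant $K'$ such that for every prime power $q$,
\[
C(W_q)\ge18\log q,\qquad C_{\iid}(W_q)\le17.95\log q+K'.
\]
\end{theorem}

For the first inequality, use a data letter followed by a pilot letter with the same $u$. Let $v'$ in the second letter equal $v$ in the first. In these two channel uses, decoder $X$ receives $8\log q$ bits and decoder $Y$ receives $28\log q$ bits without error.

The second inequality is proved in the appendix. The idea is to split the time indices into two halves. Near the rate $18\log q$, almost every data selector must be determined by the pilot selectors of one half or the other. Each half has enough entropy to determine only about one half of the data selectors. With i.i.d.\ columns the two halves act independently, and about a quarter of the data selectors are missed.

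\subsection{Rateless codes}

In the fountain model of Shamai, Telatar and Verd\'u~\cite{STV}, codewords are infinitely long and may be random. The decoder receives the outputs at a set of $n$ times, which it knows and the encoder does not. The error probability, averaged over the code, must be small for every such set. The rate is measured per received symbol. For a memoryless point-to-point channel, the fountain capacity equals the Shannon capacity~\cite{STV}.

Use the same definition for an interference channel $W$, with the same set of times at both decoders. \emph{Then the fountain sum capacity is at most $C_{\iid}(W)$.} To see this, draw $n$ times independently and uniformly from $[n^3]$. They are distinct with probability at least $1-1/n$, so the average error probability still vanishes. Fix a pair of infinite code books that does no worse than the average. Its sampled columns are i.i.d.

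By Theorem~\ref{thm.main}, the fountain sum capacity of $W_*$ is strictly below its Shannon sum capacity. By Theorem~\ref{thm.large}, the difference for $W_q$ is at least $0.05\log q-K'$.

\section{Future directions}\label{sec.future}

Our channels were built for the purpose, and we do not know whether the same effect occurs on the two-user Gaussian channel. We also do not know the true order of $C_*-C_k(W_*)$ between $k^{-5}$ and $k^{-1}$, or the smallest possible ratio $C_{\iid}(W)/C(W)$.

Definition~\ref{def.code} does not cover schemes that select codewords after the code book has been drawn, as in expurgation or shaping. Theorem~\ref{thm.geometry} still applies to their output, so on $W_*$ they can succeed only by producing repeated coordinates. The optimal code for $W_*$ links its letters along a single cycle. It would be interesting to determine which other graphs a channel can impose on its good codes.

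\begin{thebibliography}{99}\small
\bibitem{Ahlswede} R. Ahlswede. Multi-way communication channels. In \emph{Proc. 2nd Int. Symp. Information Theory}, Tsahkadsor, 1971.
\bibitem{BET} F. Baccelli, A. El Gamal, and D. Tse. Interference networks with point-to-point codes. \emph{IEEE Trans. Inform. Theory}, 57, 2011. arXiv:1102.2868.
\bibitem{BEK} B. Bandemer, A. El Gamal, and Y.-H. Kim. Optimal achievable rates for interference networks with random codes. \emph{IEEE Trans. Inform. Theory}, 61, 2015. arXiv:1210.4596.
\bibitem{Chang} C. Chang. Interference channel capacity region for randomized fixed-composition codes. arXiv:0901.3809, 2009.
\bibitem{FKN} E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. \emph{Adv. Appl. Math.}, 29, 2002.
\bibitem{HK} T. S. Han and K. Kobayashi. A new achievable rate region for the interference channel. \emph{IEEE Trans. Inform. Theory}, 27, 1981.
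\bibitem{Jafar} S. A. Jafar. Blind interference alignment. \emph{IEEE J. Sel. Topics Signal Process.}, 6, 2012.
\bibitem{JOW} J. Jendrej, K. Oleszkiewicz, and J. O. Wojtaszczyk. On some extensions of the FKN theorem. \emph{Theory of Computing}, 11, 2015.
\bibitem{KM} J. K\"orner and K. Marton. How to encode the modulo-two sum of binary sources. \emph{IEEE Trans. Inform. Theory}, 25, 1979.
\bibitem{MacWilliams} F. J. MacWilliams. \emph{Combinatorial problems of elementary abelian groups}. PhD thesis, Harvard University, 1962.
\bibitem{Marton} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 32, 1986.
\bibitem{NXY} C. Nair, L. Xia, and M. Yazdanpanah. Sub-optimality of the Han--Kobayashi achievable region for interference channels. arXiv:1502.02589, 2015.
\bibitem{NG} B. Nazer and M. Gastpar. The case for structured random codes in network capacity theorems. arXiv:0802.0342, 2008.
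\bibitem{ODonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{RS} A. Rubinstein and M. Safra. Boolean functions whose Fourier transform is concentrated on pairwise disjoint subsets of the input. Preprint, 2015.
\bibitem{STV} S. Shamai, \.I. E. Telatar, and S. Verd\'u. Fountain capacity. \emph{IEEE Trans. Inform. Theory}, 53, 2007.
\bibitem{SP} F. Shirani and S. S. Pradhan. On the sub-optimality of single-letter coding over networks. arXiv:1705.00410, 2017. See also arXiv:1702.01376.
\bibitem{Wydaeghe} R. Wydaeghe. The uncomputability of Gaussian network capacity. arXiv:2612.51166.
\end{thebibliography}

\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem.fkn}}

For $J\subseteq[N]$, put $f=\E[F|\Omega_J]$, $g=\E[F|\Omega_{J^c}]$ and $R=F-f-g+\E F$. By orthogonality,
\[
\Var f\ge\sum_{\nu\in J}\lambda_\nu,\qquad \Var g\ge\sum_{\nu\notin J}\lambda_\nu,\qquad
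\E R^2=\Var F-\Var f-\Var g\le1-\lambda .
\]
In particular $\lambda\le1$.

Take independent copies $\Omega_J^0,\Omega_J^1,\Omega_{J^c}^0,\Omega_{J^c}^1$. For $i,j\in\{0,1\}$, draw $F_{ij}$ from the conditional law of $F$ given $(\Omega_J^i,\Omega_{J^c}^j)$. Write $F_{ij}=f_i+g_j-\E F+R_{ij}$. We claim that
\begin{equation}\label{eq.square}
|f_0-f_1|\,|g_0-g_1|\le2\sum_{i,j}|R_{ij}| .
\end{equation}
Each factor on the left is at most $2$. If $F_{00}=F_{10}$, then $|f_0-f_1|\le|R_{00}|+|R_{10}|$, and~\eqref{eq.square} holds. The case $F_{00}=F_{01}$ is symmetric. Otherwise $F_{01}=F_{10}=-F_{00}$, and
\[
|R_{00}+R_{11}-R_{01}-R_{10}|=|3F_{00}+F_{11}|\ge2 ,
\]
which again gives~\eqref{eq.square}.

Squaring~\eqref{eq.square} and taking expectations, we get $4\Var f\,\Var g\le64(1-\lambda)$. Averaging over a uniformly random $J$ gives $\lambda^2-\sum_\nu\lambda_\nu^2\le64(1-\lambda)$. Hence
\[
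\max_\nu\lambda_\nu\ \ge\ \sum_\nu\lambda_\nu^2\ \ge\ \lambda^2-64(1-\lambda)\ \ge\ 1-66(1-\lambda).
\]
This proves the lemma.\qed

\subsection*{B. Proof of the upper bound in Theorem~\ref{thm.large}}

Here all entropies are to base $q$. They are computed for fixed code books and then averaged over the code books. We may assume that $n$ is even, since adding one more i.i.d.\ column cannot decrease $\mathcal I$. Put $\tau=10^{-3}$. The symbol $\lesssim$ denotes an inequality up to an additive term $O(1/\log q+1/n)$ with an absolute constant.

\paragraph{1) The basic bound.}
Let $M$ be the word of modes, $U$ the word of all selectors, and $U_{\rm d}$ the selectors at the data times. For an input word $x$ with $n_x$ data times, let $T_x$ list $V_i(u_i)$ at the data times, and let $T'_x$ list $V'_i(u_i)$ at the pilot times. Put
\[
e(x)=H(T'_x|T_x)+\big(14n-7n_x-H(V|T_x)\big).
\]
Both terms are nonnegative. Define the averages
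\[
\alpha=\frac{\E\,n_X}n,\qquad e=\frac{\E\,e(X)}n,\qquad R=\frac{\E\,\mathcal I}n-14 .
\]
Identity~\eqref{eq.sum} holds for $W_q$ with the same proof, and $H(Z)\le H(M,U_{\rm d},T')+7\alpha n$. Therefore
\begin{equation}\label{eq.basic}
R\le\frac1nH(M,U_{\rm d},T')-e .
\end{equation}

\paragraph{2) Revealed selectors.}
For a set $J$ of columns, let $\Gamma_J$ consist of the modes in $J$ and the selectors at the pilot times in $J$. Fix the code book and the message, and let $i\notin J$. We say that $J$ \emph{reveals} $i$ if $i$ is a data time and its selector lies in the list
\[
\{u:\ \Pr(M_i=\mathsf{data},\,U_i=u\mid\Gamma_J)\ge\tau\}.
\]
The list is determined by $\Gamma_J$ and has at most $1/\tau$ entries. Whether $J$ reveals $i$ depends only on the message and the columns in $J\cup\{i\}$.

Split $[n]$ into equal halves $J_1,J_2$. Let $\chi n$ be the expected number of indices $i$ that are revealed by $J_1\setminus\{i\}$ or by $J_2\setminus\{i\}$.

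For an ordered set $J$ of $n/2$ columns not containing $i$, let $\mathcal E_i(J)$ be the event that $i$ is revealed by $J$, or by $J$ without its last element. The columns are i.i.d. So, given the message and column $i$, this event has a probability $\kappa$ that does not depend on $J$. It is zero if $i$ is a pilot time. Put $\psi=\E\,\kappa$, which does not depend on $i$.

Given the message and column $i$, the events that $J_1\setminus\{i\}$ and $J_2\setminus\{i\}$ reveal $i$ are independent. Each has probability at most $\kappa$. Since $2\kappa-\kappa^2\le\kappa+1/4$, and $\kappa=0$ at pilot times,
\begin{equation}\label{eq.overlap}
\chi\le\E[2\kappa-\kappa^2]\le\psi+\alpha/4 .
\end{equation}

\paragraph{3) Entropy of the selectors.}
Draw one more i.i.d.\ column, numbered $0$, for use as side information. We describe $(M,U_{\rm d})$ as follows. First give $M$ and $\Gamma_{J_1\cup\{0\}}$, at an average cost of at most $(1-\alpha)n/2+O(1+n/\log q)$. For $i\in J_2$, use the two lists that define $\mathcal E_i(J_1)$. For $i\in J_1$, use those that define $\mathcal E_i((J_1\setminus\{i\})\cup\{0\})$. Each of these events has probability $\psi$.

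At each data time, spend $O(1)$ bits to give the place of the selector in the lists, or to say that it is absent. Give the absent selectors in full. This shows that
\[
\tfrac1nH(M,U_{\rm d})\lesssim(1-\alpha)/2+\alpha-\psi .
\]
Also $H(T'|M)\le7(1-\alpha)n$. By~\eqref{eq.basic} and~\eqref{eq.overlap},
\begin{equation}\label{eq.first}
R\lesssim7.5-6.25\alpha-\chi-e .
\end{equation}

We can instead give $\Gamma_{[n]}$ first, and use the lists of $J_1\setminus\{i\}$ and $J_2\setminus\{i\}$. This shows that $H(M,U)/n\lesssim1-\chi$. Since $H(T'|M,U)=H(T'|X)$, inequality~\eqref{eq.basic} gives
\begin{equation}\label{eq.second}
R\lesssim1-\chi+\tfrac1nH(T'|X)-e .
\end{equation}

\paragraph{4) Entropy of the pilots.}
We have $H(T'|X)\le H(T|X)+H(T'|T,X)\le(7\alpha+e)n$. So~\eqref{eq.second} implies
\begin{equation}\label{eq.third}
R\lesssim1-\chi+7\alpha .
\end{equation}

For a second bound, draw $X^r$ afresh from the conditional law of $X$ given $\Gamma_{J_r}$, for $r=1,2$. Let $D_r$ be the set of times that are data times for both $X$ and $X^r$ and have the same selector in both.

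We claim that, with probability at most $\tau$, a given index $i$ lies in $D_r$ and is not revealed by $J_r\setminus\{i\}$. Condition on $\Gamma_{J_r\setminus\{i\}}$, and let $p_u$ be the conditional probability that $M_i=\mathsf{data}$ and $U_i=u$. If $i\notin J_r$, the probability in question is $\sum_{u:p_u<\tau}p_u^2$. If $i\in J_r$, it is this sum divided by $\sum_up_u$, or zero if all $p_u$ vanish. Both are at most $\tau$. Hence
\[
\E|D_1\cup D_2|\le(\chi+2\tau)n .
\]

Fix the values $x,x^1,x^2$. The pilots $T'_x$ and $T'_{x^r}$ have the same restriction $F_r$ to $J_r$. Apply Lemma~\ref{lem.common} to $F_r$. Take $D$ to be the part of $T_x$ on $D_r$, take $B_1=T_x$, and take $B_2$ to be the part of $T_{x^r}$ outside $D_r$. The values $v(u),v(\bar u)$ at two distinct selectors are free and determine $v$. So $\ell_1+\ell_2=14n-7n_x$ in the present units, and $H(F_r|D)\le e(x)+e(x^r)$. Therefore
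\[
H(T'_x)\le7|D_1\cup D_2|+2e(x)+e(x^1)+e(x^2).
\]
Averaging gives $H(T'|X)\le(7\chi+14\tau+4e)n$. By~\eqref{eq.second},
\begin{equation}\label{eq.fourth}
R\lesssim1+6\chi+3e+14\tau .
\end{equation}

\paragraph{5) Conclusion.}
If $\alpha\le1/2$, add three times~\eqref{eq.first}, three times~\eqref{eq.third}, and~\eqref{eq.fourth}:
\[
7R\lesssim26.5+2.25\alpha+14\tau\le27.639 .
\]
If $\alpha>1/2$, add six times~\eqref{eq.first} to~\eqref{eq.fourth}:
\[
7R\lesssim46-37.5\alpha-3e+14\tau\le27.264 .
\]
In both cases $R\lesssim3.95$. In bits, this says that $\E\,\mathcal I/n\le17.95\log q+O(1)+O(\log q/n)$. Fano's inequality completes the proof as $n\to\infty$.\qed

\end{document}
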